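\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\paragraph}[1]{\subsubsection{#1}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\WF}{WF}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Almost-Linear Algorithms for Curved Transport Problems]{Almost-Linear Algorithms for Wasserstein--Fisher--Rao and Other Curved Transport Problems in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article shows that unbalanced optimal transport between $N$ arbitrary weighted points of the plane can be solved to accuracy $N^{-a}$ in deterministic time $O(N^{1+\delta})$, for any fixed $a$ and $\delta>0$. The result covers the Wasserstein--Fisher--Rao distance and implicit steps of its gradient flows. It also covers balanced and unbalanced transport for every smooth cost with invertible mixed Hessian, without any curvature condition. In the same time, one can apply the Gibbs kernel of the scaling algorithm with entrywise relative accuracy, even when the regularization is polynomially small. Both algorithms rest on a structure theorem: the pairs at which a dual constraint is almost tight can be grouped into rectangles of almost-linear total size. This theorem is false in dimension three, and it is false in the plane for degenerate costs.
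\end{abstract}

\maketitle

\section{Introduction}

Unbalanced optimal transport compares positive measures by letting mass move, appear and disappear. Its central example is the Wasserstein--Fisher--Rao distance $\WF$, also called Hellinger--Kantorovich distance~\cite{CPSV2,KMV,LMS}. It is obtained from two Kullback--Leibler penalties on the marginals and the cost
\begin{equation}\label{eq-wfcost}
c(x,y)=-2\log\cos\big(\min\{|x-y|,\pi/2\}\big).
\end{equation}
Chizat, Peyr\'e, Schmitzer and Vialard~\cite{CPSV} put such problems in a common form and solved their entropic regularization by a scaling algorithm.

Each iteration of that algorithm multiplies by a dense kernel. For the quadratic cost on a grid, separable convolutions speed up this product. As noted in~\cite{CPSV}, the shortcut is lost once the iterations are stabilized, which is necessary for accurate results. For scattered points, or for the cost~\eqref{eq-wfcost}, it is not available at all. Yet the input consists of only $O(N)$ numbers. The goal of this article is to show that in the plane an accurate solution costs hardly more than reading this input, and that this owes nothing to the algebra of the quadratic cost.

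\subsection{Previous Works}

\paragraph{Algorithms for unbalanced transport.}
With Kullback--Leibler penalties, the scaling algorithm reaches accuracy $\eta$ in about $N^2/\eta$ operations~\cite{Pham}. Accelerated gradient methods are studied in~\cite{Genans} and a network simplex method in~\cite{ACR}. At high accuracy, the best bound we know for~\eqref{eq-wfcost} or for a general smooth cost, with arbitrary masses, is $N^{2+o(1)}$. It comes from running the flow algorithms of~\cite{CKLPPS,BCK} on the complete bipartite graph.

\paragraph{Fast kernel products.}
Truncating the stabilized kernel is very effective in practice~\cite{Sch19,Ye}, as are sparse multiscale linear programs~\cite{Sch16}. These methods have no almost-linear guarantee in the worst case. Global low-rank approximations~\cite{ABRW} lose a power of the regularization parameter. For bilinear costs in fixed dimension $d$, Gupta et al.~\cite{GHSXY} evaluate kernel sums at any temperature in time $\tilde O(N^{2-1/d})$, by combining truncation, range searching and polynomial expansion.

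\paragraph{Geometric algorithms and curvature.}
When the cost is a norm in the plane, weighted nearest-neighbor structures give algorithms of complexity about $N^{3/2}$ for unit masses and $N^2$ for general masses~\cite{SA,AFPVX}. Such structures benefit from the planarity of weighted Voronoi diagrams. For a general cost, connectedness of the cells is tied to the curvature condition of Ma, Trudinger and Wang~\cite{MTW,Loeper}. The cost~\eqref{eq-wfcost} violates this condition already on the diagonal, since $c(te_1,se_2)=t^2+s^2+\frac16(t^2+s^2)^2+\cdots$ has a positive coefficient of $t^2s^2$. Our only assumption is invertibility of the mixed Hessian, under which McCann, Pass and Warren~\cite{MPW} proved that optimal plans are rectifiable.

\paragraph{Combinatorial tools.}
Replacing complete bipartite subgraphs by stars goes back to~\cite{FM}, and is combined with almost-linear flow algorithms in~\cite{CCCK}. Our outer loop is a form of cost scaling~\cite{GT}. The use of horizontal and vertical segments is inspired by the representation of planar bipartite graphs in~\cite{HNZ}. The multiscale count of Section~\ref{sec-sparsity} is in the spirit of bounds for touching curves and forbidden ordered patterns~\cite{PRT,KTTW}.

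\subsection{Contributions and Outline}
The main contribution of this article is a decomposition of the almost tight dual constraints into rectangles of total size $O(N^{1+\delta})$, for every nondegenerate smooth cost in the plane. It yields almost-linear algorithms for transport problems and for the scaling iterations. These results are stated in Section~\ref{sec-problems}, together with an example showing that the dimension and the nondegeneracy are both needed.

Section~\ref{sec-model} contains the key idea, in a model with one curvature term. If the curvature is negligible, as it is for the quadratic cost, tight pairs behave like crossings of segments. If it is not, then whatever its sign it forbids a configuration of ten points, and this forces sparsity. Section~\ref{sec-algorithm} reduces a general cost to this model at every scale, and treats the singularity of~\eqref{eq-wfcost} at distance $\pi/2$. Section~\ref{sec-applications} derives the algorithms.

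These are complexity results. The constants are large, and no practical speed is claimed. For problems with several couplings, such as barycenters, we only reduce the cost of each scaling iteration.

\subsection{Notation}
The sets $X$ and $Y$ are finite, and $z$ denotes a point of their disjoint union. Unless stated otherwise, $N=|X|+|Y|$. A \emph{rectangle} is a set $S\times T\subset X\times Y$, and its \emph{size} is $|S|+|T|$. A family of rectangles has \emph{overlap} at most $D$ if each point $z$ belongs to a side of at most $D$ of them. We write $\KL(s|p)=s\log(s/p)-s+p$.

Running times count arithmetic operations and comparisons on real numbers, roundings of polynomially bounded numbers, and evaluations of elementary functions. Evaluating a derivative of $c$ of fixed order, or a function $\varphi_z$ of Section~\ref{sec-generic}, also counts as one operation. Constants may depend on the cost and on the exponents $a$ and $\delta$, but never on the points, the masses or the potentials. We always assume that $N$ is large in terms of these constants.

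\section{Transport Problems and their Contact Sets}
\label{sec-problems}

\subsection{Admissible Costs}
Fix $a\geq1$, which governs both the range of the data and the accuracy.

\begin{definition}[Admissible costs]\label{def-cost}
A nonnegative cost is admissible in each of the following cases.
\begin{enumerate}
\item[(i)] It is $C^\infty$ with $\det\nabla^2_{xy}c\neq0$ on a neighborhood of $\Omega\times\Omega'$, where $\Omega\supset X$ and $\Omega'\supset Y$ are fixed compact subsets of $\RR^2$.
\item[(ii)] It is $|x-y|^p$ with $p>0$ and $p\neq1$, and $X,Y\subset[0,1)^2$.
\item[(iii)] It is the cost~\eqref{eq-wfcost}, and $X,Y\subset[-N^a,N^a]^2$.
\end{enumerate}
\end{definition}

Nothing is assumed on the separation or the distribution of the points.

\subsection{Generic Formulation}\label{sec-generic}
We consider the generic problem of~\cite{CPSV} with one coupling, separable marginal terms and no regularization:
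\begin{equation}\label{eq-primal}\tag{P}
\min_{R\in\RR_+^{X\times Y}}\ \mathcal J(R)=\sum_{x,y}c(x,y)R_{xy}+\sum_z f_z(R_z).
\end{equation}
Here $R_z$ is the marginal of $R$ at $z$. Each $f_z$ is convex and $\Lambda$-Lipschitz on $[0,1]$, with $\Lambda=\lceil a\log N\rceil$, and is infinite elsewhere. Equality constraints and $\KL$ penalties are reduced to this form in Section~\ref{sec-examples}.

The function $\varphi_z(w)=\min_s\,\big(f_z(s)+ws\big)$ is concave, nondecreasing and $1$-Lipschitz. By Lagrange duality for linear constraints, \eqref{eq-primal} has the same value as
\begin{equation}\label{eq-dual}\tag{D}
\max_w\ \Phi(w)=\sum_z\varphi_z(w_z)\quad\text{subject to}\quad A(x,y):=c(x,y)-w_x-w_y\geq0 .
\end{equation}
Potentials satisfying this constraint are \emph{feasible}. We call $A$ the \emph{reduced cost}, and pairs with $A\leq\tau$ the \emph{contacts} at level $\tau$.

\subsection{Main Results}
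There may be of the order of $N^2$ contacts, but they always have a short description.

\begin{definition}[Decomposition]
A decomposition at level $\tau$ is a family of disjoint rectangles whose union contains $\{A\leq\tau\}$ and is contained in $\{A\leq2\tau\}$. Each rectangle comes with a matrix of rank $O(1)$, in factorized form, which approximates $A$ on it within $\tau N^{-a}$.
\end{definition}

\begin{theorem}[Structure of contact sets]\label{thm-structure}
Let $c$ be admissible and $\delta>0$. For feasible potentials with $\|w\|_\infty\leq a\log N$ and for $\tau\in[N^{-a},a]$, there is a decomposition at level $\tau$ with overlap $O(N^\delta)$. It can be computed in deterministic time $O(N^{1+\delta})$.
\end{theorem}

\begin{theorem}[Transport problems]\label{thm-transport}
Let $c$ be admissible and $\delta>0$. In deterministic time $O(N^{1+\delta})$ one can compute feasible potentials $w$, and the list of nonzero entries of a plan $R$, such that $\mathcal J(R)-\Phi(w)\leq N^{-a}$.
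\end{theorem}

\begin{theorem}[Scaling iterations]\label{thm-kernel}
Let $c$ be admissible, $\delta>0$, $N^{-a}\leq\varepsilon\leq1/\log N$ and $\|v\|_\infty\leq a\log N$. In deterministic time $O(N^{1+\delta})$ one can compute the sums
\[
\sum_{y\in Y}e^{(v_y-c(x,y))/\varepsilon}
\]
with relative error $N^{-a}$, simultaneously for all $x$ such that $\min_yc(x,y)\leq a\log N$.
\end{theorem}

The last condition is automatic in cases (i) and (ii). The next proposition shows that case (i) of Theorem~\ref{thm-structure} is sharp in two respects.

\begin{proposition}
There is a polynomial cost on $\RR^3\times\RR^3$ with $|\det\nabla^2_{xy}c|=2$ for which some decompositions require total size $\Omega(N^{4/3})$. The same holds for a degenerate polynomial cost on $\RR^2\times\RR^2$.
\end{proposition}

\begin{proof}
Take $c=(x_2-x_1y_1-y_2)^2+x_3y_1+x_1y_3$, and use the point--line configuration of Elekes~\cite{Elekes}:
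\[
x=(i/n,\,j/n^2,\,0),\qquad y=(k/n,\,l/n^2,\,0),
\]
with positive integers $i,k\leq n$, $l\leq n^2$ and $j\leq2n^2$. Thus $N=3n^3$. For $w=0$ and $\tau=n^{-4}/3$, both $\{A\leq\tau\}$ and $\{A\leq2\tau\}$ consist of the $n^4$ pairs with $j=ik+l$. Two points lie on at most one line. Hence any rectangle in this set has a side reduced to one point, and contains fewer pairs than its size. For the planar example, drop the third coordinates.
\end{proof}

\section{Contact Sets of Model Matrices}
\label{sec-model}

In this section $X$ and $Y$ are abstract finite sets, and each point carries one coordinate: $t_x\in[0,1)$ for $x\in X$ and $s_y\in[0,1)$ for $y\in Y$. We view subsets of $X\times Y$ as bipartite graphs.

\subsection{The Crossing Identity}

\begin{definition}[Model matrix]
A model matrix is a \emph{nonnegative} matrix of the form
\begin{equation}\label{eq-model}
M(x,y)=P(t_x,s_y)+\alpha_y+\beta_y\,t_x+\alpha'_x+\beta'_x\,s_y,
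\end{equation}
where $P$ is a polynomial and the other coefficients are arbitrary. Its \emph{curvature} is $Q=\frac14\partial_t^2\partial_s^2P$.
\end{definition}

\begin{lemma}\label{lem-cross}
Let $x_-,x,x_+$ have coordinates $t_-\leq t\leq t_+$, and write $t=p_-t_-+p_+t_+$ as a convex combination. Take $y_-,y,y_+$ and $s=q_-s_-+q_+s_+$ in the same way. Then
\begin{multline}\label{eq-cross}
M(x,y)+\sum_{i,j=\pm}p_iq_jM(x_i,y_j)
=\sum_{i=\pm}p_iM(x_i,y)+\sum_{j=\pm}q_jM(x,y_j)\\
+(t-t_-)(t_+-t)(s-s_-)(s_+-s)\,\bar Q,
\end{multline}
where $\bar Q$ is an average of $Q$ over points of the unit square.
\end{lemma}

\begin{proof}
The weights $(p_-,-1,p_+)$ annihilate $\alpha_y+\beta_yt_x$ for each $y$. The weights $(q_-,-1,q_+)$ annihilate $\alpha'_x+\beta'_xs_y$ for each $x$. For a smooth function $F$, the quantity $p_-F(t_-)-F(t)+p_+F(t_+)$ is the integral of $F''$ against a nonnegative kernel of mass $(t-t_-)(t_+-t)/2$. Apply this to $P$ in both variables.
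\end{proof}

Suppose that $M\leq\eta$ on a graph $G$. Let $I_y$ be the interval spanned by the coordinates of the neighbors of $y$, and define $J_x$ likewise. Since $M\geq0$, the identity gives
\begin{equation}\label{eq-flat}
t_x\in I_y\ \text{ and }\ s_y\in J_x\quad\Longrightarrow\quad M(x,y)\leq2\eta+\tfrac1{16}\|Q\|_\infty .
\end{equation}
So if $Q$ is small, $G$ is captured by the crossings of horizontal and vertical segments. Crossings have a short description by a standard range-tree construction.

\begin{lemma}\label{lem-segments}
Let each $I_y$ and each $J_x$ be a union of at most $D$ intervals. Then $\{(x,y):t_x\in I_y,\ s_y\in J_x\}$ is a disjoint union of rectangles with overlap $O(D\log^2N)$. These can be computed in time $(|X|+|Y|)\,D\log^{O(1)}N$.
\end{lemma}

\begin{proof}
Sort $X$ and $Y$ by their coordinates and build a balanced binary tree on each. Every set $\{x:t_x\in I_y\}$ is a disjoint union of $O(D\log N)$ tree nodes, which we call the pieces of $y$. Define the pieces of $x$ likewise. To tree nodes $S\subset X$ and $T\subset Y$ associate the rectangle
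\[
\{x\in S:T\text{ is a piece of }x\}\times\{y\in T:S\text{ is a piece of }y\}.
\]
These rectangles partition the given set. Each point lies in $O(\log N)$ tree nodes, which bounds the overlap. Listing and sorting the memberships gives the running time.
\end{proof}

\subsection{A Forbidden Configuration}
When $Q$ is large and positive, \eqref{eq-flat} is useless and segments may cross freely. The following configuration takes the place of a crossing.

\begin{definition}[Hook]\label{def-hook}
A $\rho$-hook in $G$ consists of points $x_{-1},\dots,x_3$ and $y_{-1},\dots,y_3$ such that $G$ contains
\[
(x_i,y_0)\ \text{and}\ (x_0,y_i)\ \text{for }-1\leq i\leq2,\qquad (x_3,y_2),\qquad(x_2,y_3).
\]
Moreover, the offsets $t_i=t_{x_i}-t_{x_0}$ must satisfy
\[
\rho\leq-t_{-1}\leq t_2/10,\qquad\rho\leq t_1\leq t_2/10,\qquad t_2\leq t_3\leq1.1\,t_2,
\]
and the offsets $s_i=s_{y_i}-s_{y_0}$ must satisfy the same inequalities.
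\end{definition}

In the $(t,s)$ plane, a hook is a path that nearly closes up around a rectangle, with a small cross at one corner. The cross forces $M$ to be large at the opposite corner, while the near closure forces it to be small.

\begin{proposition}\label{prop-nohook}
Assume that $0<\kappa\leq|Q|\leq2\kappa$ on the unit square and that $M\leq\eta:=\kappa\rho^4/10$ on $G$. Then $G$ contains no $\rho$-hook.
\end{proposition}

\begin{proof}
Suppose that there is one, and write $M_{ij}=M(x_i,y_j)$. We apply~\eqref{eq-cross} three times, each time with the same triple of indices in $X$ and in $Y$.

Take first $(-1,0,1)$ and put $\Pi=|t_{-1}|\,t_1\,|s_{-1}|\,s_1\geq\rho^4$. If $Q<0$, the right side is at most $2\eta-\kappa\Pi<0$, which is impossible. So $Q>0$, and the right side is at most $3\kappa\Pi$. Keeping only $M_{11}$ on the left, we get
\[
M_{11}\leq3\kappa\,t_1s_1\,(t_1+|t_{-1}|)(s_1+|s_{-1}|)\leq0.12\,\kappa\,t_1s_1t_2s_2 .
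\]

Take next $(0,1,2)$. The entries $M_{00}$, $M_{02}$ and $M_{20}$ are at most $\eta$, and the two sums on the right are nonnegative. Therefore
\[
M_{11}+\frac{t_1s_1}{t_2s_2}M_{22}+\eta\ \geq\ \kappa\,t_1(t_2-t_1)\,s_1(s_2-s_1)\ \geq\ 0.81\,\kappa\,t_1s_1t_2s_2 .
\]
As $\eta\leq0.1\,\kappa\,t_1s_1t_2s_2$, it follows that $M_{22}\geq0.59\,\kappa\,t_2^2s_2^2$.

Take finally $(0,2,3)$. The four entries on the right are at most $\eta$, so
\[
M_{22}\leq2\eta+2\kappa\,t_2(t_3-t_2)\,s_2(s_3-s_2)\leq0.22\,\kappa\,t_2^2s_2^2 .
\]
This is a contradiction.
\end{proof}

\subsection{Sparsity of Graphs without Hooks}\label{sec-sparsity}
We now show that in a graph without hooks, each edge can be assigned to one of its endpoints so that every point is responsible for only a few short intervals.

\begin{proposition}\label{prop-sparse}
For every $\delta\in(0,1)$ there are integers $b$ and $L_0$ with the following property. Let $\rho=b^{-L}$ with $L\geq L_0$, and let $G$ contain no $\rho$-hook. Then each point $z$ can be given a set $U_z$, made of at most $2\rho^{-\delta}$ $b$-adic intervals of length $\rho$, so that
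\[
(x,y)\in G\quad\Longrightarrow\quad t_x\in U_y\ \text{ or }\ s_y\in U_x .
\]
These sets can be computed in time polynomial in $|X|+|Y|+1/\rho$.
\end{proposition}

\begin{proof}
Choose $b\geq32/\delta$ so large that $m=51+\lceil\log_{1.05}b\rceil$ satisfies $4m\leq b^{\delta/4}$. The $b$-adic intervals form a tree. Intervals of length $b^{-i}$ have level $i$, and those of level $L$ are the leaves.

\emph{Step 1: a linear program.} Introduce a variable $\chi(z,I)\geq0$ for each point $z$ and each leaf $I$. For every $(x,y)\in G$ require $\chi(y,I)+\chi(x,J)\geq1$, where $I\ni t_x$ and $J\ni s_y$. Minimize $\max_z\sum_I\chi(z,I)$. If the value is at most $\rho^{-\delta}$, let $U_z$ be the union of the leaves with $\chi(z,I)\geq1/2$, and we are done.

Suppose that the value is larger; we shall find a hook. Normalizing a dual solution gives a probability measure $\omega$ on $G$ and numbers $\pi_z\geq0$ such that
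\begin{equation}\label{eq-spread}
\nu_z(I)\leq\pi_z\ \text{ for every leaf }I,\qquad\sum_z\pi_z\leq\rho^\delta .
\end{equation}
Here $\nu_y(I)=\sum_{x:\,t_x\in I}\omega(x,y)$ and $\nu_x(I)=\sum_{y:\,s_y\in I}\omega(x,y)$. We discard the edges of weight zero, and draw $e=(x,y)$ according to $\omega$.

\emph{Step 2: many levels branch.} Given $\nu_z$, call a child of an interval $I$ \emph{heavy} if its mass is at least $\nu_z(I)/b^2$, and \emph{light} otherwise. Call it \emph{interior} if it is heavy and has at least $m$ heavy siblings on each side. A level $i<L$ is $t$-interior for $e$ if the interval of level $i+1$ containing $t_x$ is interior for $\nu_y$. Define $t$-light levels in the same way.

The light children of $I$ have total mass at most $\nu_y(I)/b$. So the expected number of $t$-light levels is at most $L/b$, and this number exceeds $\delta L/4$ with probability at most $1/8$.

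An interval of positive mass has at most $2m$ heavy children that are not interior. For fixed $y$, the number of leaves of positive mass reached through at most $\delta L/2$ light or interior children is thus at most
\[
2^L(2m)^Lb^{\delta L/2}\leq\rho^{-3\delta/4}.
\]
By~\eqref{eq-spread}, $t_x$ falls in such a leaf with probability at most $\rho^{\delta/4}$, which is at most $1/8$ for large $L$. Hence $e$ has at least $\delta L/4$ $t$-interior levels with probability at least $3/4$. Call all but the deepest of them $t$-\emph{usable}. Define $s$-usable levels symmetrically, using $\nu_x$ and $s_y$. The expected number of pairs $(i,j)$ with $i$ $t$-usable and $j$ $s$-usable is at least
\begin{equation}\label{eq-usable}
\tfrac12(\delta L/4-1)^2 .
\end{equation}

\emph{Step 3: few pairs of levels are blocked.} The $s$-\emph{pattern} of $e$ at level $j$ is the set of positions of the $\nu_x$-heavy children of the interval of level $j$ containing $s_y$. There are at most $2^b$ patterns. Let $I$ be the interval of level $i$ containing $t_x$. We say that $(i,j)$ is $t$-\emph{blocked} for $e$ if some $\nu_y$-heavy child of $I$ contains no $t_{x'}$ for which $(x',y)$ is an edge with the same $s$-pattern at level $j$ as $e$.

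Fix $y$, $j$ and a pattern. Let $V$ be the set of coordinates $t_{x'}$ of the edges $(x',y)$ with this pattern. Consider the intervals $I$ that meet $V$ and have a heavy child missing $V$. Such children are maximal $b$-adic intervals missing $V$, so they are pairwise disjoint. Therefore
\[
\sum_I\nu_y(I)\leq b^2\,\nu_y\big([0,1)\big).
\]
Summing over $y$, $j$ and the pattern, the expected number of $t$-blocked pairs is at most $2^bb^2L$. The same bound holds for $s$-blocked pairs, which are defined symmetrically.

\emph{Step 4: the hook.} For large $L$, the quantity~\eqref{eq-usable} exceeds $2^{b+1}b^2L$. So some edge $(x_0,y_0)$ has a usable pair $(i,j)$ that is blocked in neither sense.

Let $h=b^{-i-1}$. The interval of length $h$ containing $t_{x_0}$ has at least $m$ $\nu_{y_0}$-heavy siblings on its right. By the choice of $m$, two of them, $I_2$ and $I_3$, lie $n$ and $n'$ positions to the right with $50\leq n<n'\leq1.05\,n$. The offsets from $t_{x_0}$ of any points of $I_2$ and $I_3$ then satisfy
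\[
49h\leq t_2\leq t_3\leq(n'+1)h\leq1.1\,(n-1)h\leq1.1\,t_2 .
\]
There is also a deeper $t$-interior level. Taking a nonadjacent heavy sibling on each side at that level, we find neighbors $x_{-1},x_1$ of $y_0$ with $\rho\leq\pm t_{\pm1}\leq h$. Choose $J_2$, $J_3$ and $y_{\pm1}$ in the same way, starting from level $j$.

Since $(i,j)$ is not $t$-blocked, there is an edge $(x_2,y_0)$ with $t_{x_2}\in I_2$ and the same $s$-pattern at level $j$ as $(x_0,y_0)$. Then $J_3$ is heavy for $\nu_{x_2}$, so $x_2$ has a neighbor $y_3$ with $s_{y_3}\in J_3$. Symmetrically, there are edges $(x_0,y_2)$ and $(x_3,y_2)$ with $s_{y_2}\in J_2$ and $t_{x_3}\in I_3$. These points form a $\rho$-hook.
\end{proof}

\section{Algorithm for Decomposing Contact Sets}
\label{sec-algorithm}

In this section we prove Theorem~\ref{thm-structure}. Since $\delta$ is arbitrary, we may assume $\delta<1/2$. It also suffices to obtain the factor $N^{Ca\delta}$ in place of $N^\delta$, with an absolute constant $C$.

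\subsection{Patches and Low-rank Tools}
Put $\ell_0=N^{-\delta}$. A \emph{patch} is a rectangle $X'\times Y'$, whose sides have diameter at most $\ell_0$, with the following property. On a product of discs of radius $1/B_0$ centered at one of its pairs, $c$ is smooth, $|\det\nabla^2_{xy}c|\geq1/B_0$, and the derivatives of order $j\geq1$ are bounded by $B_j$. Constants may depend on the fixed sequence $(B_j)$.

\begin{proposition}\label{prop-patch}
On a patch, for any feasible potentials and any $\tau\geq N^{-a}$, a decomposition with overlap $O(N^{8a\delta})$ can be computed in time $O\big((|X'|+|Y'|)N^{9a\delta}\big)$.
\end{proposition}

The proof occupies this subsection and the next two. Let $k=\lceil2a/\delta\rceil$. On a patch, Taylor expansions of degree $k$ have error $O(\ell_0N^{-2a})$. In particular, $A$ is within this error of a factorized matrix whose rank $r$ depends only on $k$. This provides the low-rank approximation required in a decomposition.

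\begin{lemma}\label{lem-classes}
Let $A\geq0$ on $S\times T$.
\begin{enumerate}
\item[(a)] If $|A(x,y)-\alpha_x-\beta_y|\leq E$ for given vectors $\alpha,\beta$, then all contacts at level $\tau$ lie in one rectangle on which $A\leq3\tau+6E$.
\item[(b)] Suppose that $A\leq\lambda$ and that $A$ is within $\eta/4$ of a factorized matrix of rank $r$. Then $S$ and $T$ split into $O\big((1+\lambda/\eta)^r\big)$ classes, such that $A$ oscillates by at most $\eta$ on each product of classes.
\end{enumerate}
Both constructions take time $O\big((|S|+|T|)\log N\big)$.
\end{lemma}

\begin{proof}
(a) We have $\min\alpha+\min\beta\geq-E$. If this sum exceeds $\tau+E$, there is no contact. Otherwise keep the points where $\alpha$, respectively $\beta$, is within $\tau+2E$ of its minimum.

(b) Let $A'$ be the matrix of rank $r$. Apply Gram--Schmidt to its row factors, always choosing the vector with the largest residual. This selects at most $r$ points $x_i$ such that $A'(x,y)=\sum_i\theta_i(x)A'(x_i,y)$ with $|\theta_i|\leq2^r$. Now round $\theta_i(x)$ and $A'(x_i,y)/(\lambda+\eta)$ to a grid whose step is a small constant times $\eta/(\lambda+\eta)$.
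\end{proof}

\subsection{Normal Form}
Define the double difference
\[
[x,x';y,y']=c(x,y)-c(x',y)-c(x,y')+c(x',y').
\]
It is unchanged if $c$ is replaced by $A$. After one linear change of the variable $y$, we have $\nabla^2_{xy}c=\mathrm{Id}+O(\ell_0)$ within distance $O(\ell_0)$ of the patch. There,
\begin{equation}\label{eq-double}
[x,x';y,y']=(x-x')\cdot(y-y')+O\big(\ell_0|x-x'||y-y'|\big).
\end{equation}

The next lemma shows that a rectangle on which $A$ is small is described by a model matrix. Its point is that the error is small \emph{relative to the size of $A$}.

\begin{lemma}\label{lem-normal}
Let $\rho\geq\ell_0$ be small. Let $S\times T$ be a rectangle of the patch on which $0\leq A\leq\lambda$, with $\lambda\geq\tau$. In linear time one can compute coordinates $t_x,s_y\in[0,1)$ and a polynomial $P$ of degree at most $k$, such that $A$ has the form~\eqref{eq-model} up to an error $O(\ell_0\lambda/\rho)$. Moreover, either $P=0$ or the following holds:
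\begin{itemize}
\item both $S$ and $T$ have diameter at least $\tau$;
\item for $\sigma\geq\rho$, the points of $S$ whose coordinate lies in an interval of length $\sigma$ form a set of diameter $O(\sigma\operatorname{diam}S)$, and likewise for $T$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $(x_0,y_0)\in S\times T$. Let $x_1\in S$ be farthest from $x_0$, at distance $\ell$. Let $y_1\in T$ be farthest from $y_0$, at distance $\ell'$. Up to a function of $x$ and a function of $y$, $A(x,y)$ equals $[x,x_0;y,y_0]$.

If $\lambda\geq\rho\ell\ell'$, we use~\eqref{eq-double} directly. Let $t$ be the first coordinate of $x-x_0$ and $s$ the second coordinate of $y-y_0$. The scalar product has the form $\beta_yt_x+\beta'_xs_y$, so we can take $P=0$.

Suppose now that $\lambda<\rho\ell\ell'$, which implies $\ell,\ell'\geq\tau$. Rotate both planes by the same rotation so that $y_1-y_0=\ell'e_2$, and define $t,s$ as before. All double differences on $S\times T$ are at most $2\lambda$ in absolute value. So~\eqref{eq-double} gives $(x_1-x_0)/\ell=\pm e_1+O(\rho)$. The functions
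\[
F(x)=[x,x_0;y_1,y_0]/\ell',\qquad F'(y)=[x_1,x_0;y,y_0]/\ell
\]
have uniformly bounded derivatives of each order. Near the patch their gradients are $e_2+O(\rho)$ and $\pm e_1+O(\rho)$. By the implicit function theorem, their zero sets are graphs $t\mapsto\bar x(t)$ through $x_0$ and $s\mapsto\bar y(s)$ through $y_0$, again with uniformly bounded derivatives.

We have $|F|\leq2\lambda/\ell'$ on $S$ and $|F'|\leq2\lambda/\ell$ on $T$. Thus the points of $S$ and $T$ can be written as
\[
x=\bar x(t_x)+\xi_xe_2,\quad|\xi_x|=O(\lambda/\ell'),\qquad
y=\bar y(s_y)+\xi'_ye_1,\quad|\xi'_y|=O(\lambda/\ell).
\]
Since $\lambda/\ell'\leq\rho\ell$ and $\lambda/\ell\leq\rho\ell'$, this proves the claim on diameters. By additivity of double differences and~\eqref{eq-double},
\begin{align*}
[x,x_0;y,y_0]&=[\bar x,x_0;\bar y,y_0]+[x,\bar x;y,y_0]+[\bar x,x_0;y,\bar y]\\
&=[\bar x(t_x),x_0;\bar y(s_y),y_0]+\xi_xs_y+\xi'_yt_x+O(\ell_0\lambda).
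\end{align*}
Let $P$ be the Taylor polynomial of degree $k$ of the first term, as a function of $(t,s)$. It is computed from finitely many derivatives of $c$, and the remainder is $O(\ell_0N^{-2a})=O(\ell_0\lambda)$.

In both cases we finish by replacing $t$ with $\frac12+t/(3\ell)$ and $s$ with $\frac12+s/(3\ell')$, where $0/0=0$. This preserves the form~\eqref{eq-model}.
\end{proof}

\subsection{The Recursion}
Let $b$ be given by Proposition~\ref{prop-sparse}. Choose $\rho=b^{-L}$ within a factor $b$ of $N^{-\delta'}$, and put $\sigma=1/\lceil\rho^{-\delta}\rceil\geq\rho$. Below, the exponents in $\rho^{-O(1)}$ depend only on $k$. We take $\delta'>0$ so small that all these quantities are $O(N^\delta)$, and that $\ell_0=o(\rho^{k+11})$.

A \emph{node} is a nonempty rectangle $S\times T$ together with a number $\lambda$ such that $0\leq A\leq\lambda$ on it. The root is given by Lemma~\ref{lem-classes}(a) with $E=O(1)$, so it has $\lambda/\tau=O(N^a)$. The children of a node will be disjoint subrectangles that together contain all its contacts at level $\tau$. At each node, put
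\[
\eta=\rho^{k+10}\lambda .
\]

\paragraph{Terminal nodes.}
If $\eta<\tau$, apply Lemma~\ref{lem-classes}(b) with oscillation $\tau/2$, which gives $\rho^{-O(1)}$ classes. Output the products of classes whose representatives satisfy $A\leq3\tau/2$. They contain all the contacts of the node, and $A\leq2\tau$ on them.

\paragraph{The coarse graph.}
If $\eta\geq\tau$, apply Lemma~\ref{lem-normal}. Its error is at most $\eta$. Adding $\eta$ to the approximation gives a model matrix $M$ with $A\leq M\leq A+2\eta$.

Apply Lemma~\ref{lem-classes}(b) with oscillation $\eta$, and refine the classes so that each lies in one interval of the grid of step $\sigma\rho$. There are $\rho^{-O(1)}$ classes. Let $G$ be the union of the products of classes whose representatives satisfy $A\leq2\eta$. Then $G$ contains the contacts, and $M\leq5\eta$ on $G$.

\paragraph{Flat nodes.}
Suppose that $\|Q\|_\infty\leq\rho\lambda$ on the unit square. Compute from the classes the intervals $I_y,J_x$ spanned by the neighbors in $G$. By~\eqref{eq-flat}, every pair with $t_x\in I_y$ and $s_y\in J_x$ satisfies
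\[
A\leq10\eta+\rho\lambda/16\leq\rho\lambda,
\]
and these pairs include $G$. Lemma~\ref{lem-segments} splits them into \emph{children of type 1}. These have the bound $\rho\lambda$ and overlap $O(\log^2N)$.

\paragraph{Curved nodes: near the zeros of the curvature.}
Suppose that $\|Q\|_\infty>\rho\lambda$. Then $P\neq0$, so the second alternative of Lemma~\ref{lem-normal} holds. All children of such a node keep the bound $\lambda$.

Cut the unit square into squares of side $\sigma$. Call a square $t$-\emph{bad} if at its lower left corner
\[
|\partial_tW|>|W|/(10\sigma)\qquad\text{for some }W=\partial_t^i\partial_s^jQ,\quad i,j\geq0.
\]
Define $s$-bad squares symmetrically. For fixed $s$, this inequality forces $t$ to be within $10k\sigma$ of a complex root of the nonzero polynomial $W(\cdot,s)$, as its logarithmic derivative shows. So each row of squares contains $O(1)$ $t$-bad squares.

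For each column, make one child out of the pairs lying in its $t$-bad squares. These pairs form a rectangle, and the resulting rectangles have overlap $O(1)$. Treat the remaining $s$-bad squares in the same way, row by row. In these \emph{children of type 2}, the diameter of one side has been multiplied by $O(\sigma)$.

\paragraph{Curved nodes: the remaining squares.}
At the corner $\zeta$ of any other square, induction on $i+j$ gives
\[
|\partial_t^i\partial_s^jQ(\zeta)|\leq(10\sigma)^{-i-j}|Q(\zeta)| .
\]
By Taylor's formula, $|Q-Q(\zeta)|\leq|Q(\zeta)|/4$ on that square, and $\|Q\|_\infty=O(\sigma^{-k})|Q(\zeta)|$. Rescale the square to the unit square, which multiplies $Q$ by $\sigma^4$. We obtain $\kappa\leq|Q|\leq2\kappa$, where $\kappa$ is at least a constant times $\sigma^{k+4}\rho\lambda\geq\rho^{k+5}\lambda$. In particular $5\eta\leq\kappa\rho^4/10$.

By Proposition~\ref{prop-nohook}, the part of $G$ in this square has no $\rho$-hook. Apply Proposition~\ref{prop-sparse} to the representatives of the classes, in time $\rho^{-O(1)}$. Give each point the set $U_z$ of its representative. We then create the following \emph{children of type 3} inside the square, where $I$ and $J$ range over the $b$-adic intervals of rescaled length $\rho$:
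\begin{itemize}
\item for each $I$, the rectangle $\{x:t_x\in I\}\times\{y:I\subset U_y\}$;
\item for each $J$, the rectangles into which Lemma~\ref{lem-segments} splits the set
\[
\{(x,y):J\subset U_x,\ s_y\in J,\ t_x\notin U_y\}.
\]
\end{itemize}
These children are disjoint and cover $G$ in the square. Each $x$ is involved in $O(\rho^{-\delta})$ intervals $J$, with overlap $O(\log^2N)$ for each. Each $y$ is involved in one $J$, and the complement of $U_y$ has $O(\rho^{-\delta})$ components. So the overlap in one square is $O(\rho^{-\delta}\log^2N)$.

A point takes part in at most $1/\sigma$ squares. Hence the children of type 3 have overlap $O(\rho^{-2\delta}\log^2N)$. In each of them, the diameter of one side has been multiplied by $O(\rho)$.

\begin{proof}[Proof of Proposition~\ref{prop-patch}]
Steps of type 1 multiply $\lambda$ by $\rho$. Steps of types 2 and 3 shrink a diameter by a fixed power of $N$, and occur only while both diameters are at least $N^{-a}$. The depth of the recursion is therefore bounded by a constant. By construction, the output is a decomposition.

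If a branch has $n_3$ steps of type 3, then $(O(\rho))^{n_3-2}\geq N^{-2a}$, whence $\rho^{-n_3}=O(N^{3a})$. Fix a point and a sequence of types. The number of nodes that involve this point and are reached by this sequence is at most
\[
\rho^{-2\delta n_3}\log^{O(1)}N=O(N^{7a\delta}).
\]
There are $O(1)$ sequences of types. Terminal nodes multiply the overlap by $\rho^{-O(1)}=O(N^\delta)$. Finally, the work at a node $S\times T$ is $(|S|+|T|)\rho^{-O(1)}\log^{O(1)}N$.
\end{proof}

\subsection{From Patches to Admissible Costs}

\begin{proof}[Proof of Theorem~\ref{thm-structure}]
\emph{Case (i).} Cut $X$ and $Y$ into $O(\ell_0^{-2})$ pieces of diameter at most $\ell_0$, and apply Proposition~\ref{prop-patch} to every product of pieces. This case needs no upper bound on $\tau$ or on the potentials.

\emph{Case (ii).} Consider the pairs of dyadic squares of equal side $h$ that do not touch, while their parents do. Stop at a side $h_{\min}=N^{-O(1)}$ with $(3h_{\min})^p\leq N^{-2a}/8$, and add the pairs of equal or touching squares of that side. This partitions $X\times Y$ into blocks with overlap $O(\log N)$.

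After rescaling, a separated block is an instance of case (i) at level $\tau h^{-p}$, and only finitely many geometries occur. On the other blocks, $A$ is within $N^{-2a}/8$ of $-w_x-w_y$. There we apply Lemma~\ref{lem-classes}(a) and then proceed as at a terminal node.

\emph{Case (iii).} Put $Z=\pi^2/4-|x-y|^2$. For $Z\geq0$ we have $\cos|x-y|=Z\psi(Z)$, where $\psi$ is smooth and positive near $[0,\pi^2/4]$.

Group the points according to $\lfloor w_z\rfloor$ and to a grid of squares of constant side $\ell_1\leq1/10$, chosen below. Only products of groups whose squares are within distance $\pi/2$ matter. These blocks have overlap $O(\log N)$. In a block, let $n=\lfloor w_x\rfloor+\lfloor w_y\rfloor$ and $h=e^{-n/2}\geq N^{-a}$. Feasibility gives $c\geq n$, and contacts satisfy $c\leq n+2+a$. Hence, for some $C_0\geq1$ depending only on $a$,
\begin{equation}\label{eq-Z}
Z\leq C_0h\ \text{ on the block},\qquad Z\geq h/C_0\ \text{ at the contacts}.
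\end{equation}

Let $h_0$ be a small constant, also chosen below. If $h\geq h_0$, the contacts stay away from the singularity $Z=0$. For $\varrho=|x-y|<\pi/2$, the cost is smooth and its mixed Hessian has eigenvalues $-2/\cos^2\varrho$ and $-2\tan\varrho/\varrho$. Cut both sides into pieces of diameter $\ell_0$. Discard the products whose representatives have $Z<h_0/(2C_0)$, since they contain no contact. The other products are patches.

If $h<h_0$, observe that $C_0h-Z\geq0$ is a reduced cost for the \emph{quadratic} cost. Apply case (i) to it at level $C_0h$. We get disjoint rectangles that contain all pairs with $Z\geq0$, and on which $|Z|\leq C_0h$. We show that each of them can be rescaled so that~\eqref{eq-wfcost} becomes uniformly smooth and nondegenerate near the contacts.

Fix a pair $(x_0,y_0)$ in such a rectangle. Let $e(\theta)=(\cos\theta,\sin\theta)$, and rotate so that $x_0-y_0=d\,e(0)$ with $d>0$. Use the polar coordinates
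\[
x=y_0+\varrho\,e(\theta),\qquad y=x_0-\varrho'e(\theta').
\]
Then $d,\varrho,\varrho'=\pi/2+O(h)$ and $|\theta|,|\theta'|\leq\ell_1$. Also $x-y=\varrho e(\theta)+\varrho'e(\theta')-d\,e(0)$. For $\varrho=\varrho'=d$, this gives
\begin{equation}\label{eq-polar}
|x-y|^2=d^2+8d^2\sin\tfrac\theta2\,\sin\tfrac{\theta'}2\,\cos\tfrac{\theta-\theta'}2 .
\end{equation}
Since $|Z|\leq C_0h$ on the whole rectangle, it follows that $\max|\theta|\cdot\max|\theta'|\leq C_1h$, with $C_1$ depending only on $a$. If $C_1h_0\leq\ell_1^2$, we can choose $\Theta,\Theta'\leq\ell_1$ that bound $|\theta|,|\theta'|$ and satisfy $\Theta\Theta'=C_1h$. The new coordinates
\[
\hat x=\big(\theta/\Theta,\ (\varrho-d)/h\big),\qquad\hat y=\big(\theta'/\Theta',\ (\varrho'-d)/h\big)
\]
range in a fixed bounded set. By~\eqref{eq-polar} and expansion in $\varrho,\varrho'$,
\[
\hat Z:=Z/h=\hat Z(0,0)-2C_1d^2\,\hat x_1\hat y_1-2d\,(\hat x_2+\hat y_2)+O(\ell_1+h).
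\]
The error bound holds in every $C^j$ norm on bounded sets, with constants independent of $\ell_1$ and $h$.

Now $c=-2\log\hat Z-2\log\psi(h\hat Z)-2\log h$. In the region $1/(4C_0)\leq\hat Z\leq2C_0$, its derivatives in the new coordinates are uniformly bounded, and a direct computation gives
\[
\det\nabla^2_{\hat x\hat y}c=32\,C_1d^4/\hat Z^3+O(\ell_1+h).
\]
This is bounded away from zero once $\ell_1$, and then $h_0$, are small enough. Cut both sides into pieces of diameter $\ell_0$ in the new coordinates. By~\eqref{eq-Z}, the products whose representatives have $\hat Z<1/(2C_0)$ contain no contact. The others are patches, and Proposition~\ref{prop-patch} concludes the proof.
\end{proof}

\section{Applications}
\label{sec-applications}

In this section, Theorem~\ref{thm-structure} is used with a larger $a$ and a smaller $\delta$ whenever needed.

\subsection{Solving the Generic Problem}

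\begin{proof}[Proof of Theorem~\ref{thm-transport}]
Each $\varphi_z$ is nondecreasing and is constant on $[\Lambda,\infty)$. Since $c\geq0$, truncating the potentials shows that~\eqref{eq-dual} has a maximizer $w^\star$ with $\|w^\star\|_\infty\leq\Lambda$. Let $\zeta=2^{-J}$ be comparable to a sufficiently large negative power of $N$. Starting from $w=0$, we maintain feasible potentials with entries in $\zeta\mathbb Z\cap[-\Lambda-1,\Lambda]$.

\emph{One round.} Compute decompositions at the levels $2^{-j}$, for $0\leq j\leq J$. Let $\hat\varphi_z$ be the piecewise linear interpolant of $h\mapsto\varphi_z(w_z+h)-\varphi_z(w_z)$ at the nodes $0$ and $\pm2^{-j}$, $1\leq j\leq J$. Maximize $\sum_z\hat\varphi_z(h_z)$ subject to $|h_z|\leq1/2$, to $w_z+h_z\in[-\Lambda-1,\Lambda]$, and to
\[
h_x+h_y\leq
\begin{cases}
2^{-j-1}&\text{on the rectangles of level }2^{-j},\ j<J,\\
0&\text{on the rectangles of level }\zeta .
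\end{cases}
\]
Then replace $w$ by $w+h$. The new potentials are feasible. Indeed, a pair with $2^{-j-1}<A\leq2^{-j}$ and $j<J$ lies in a rectangle of level $2^{-j}$, and the cases $A>1$ and $A\leq\zeta$ are immediate.

The constraint $h_x+h_y\leq\beta$ on $S\times T$ holds if and only if there is a number $g$ with $h_x-g\leq\beta$ on $S$ and $g+h_y\leq0$ on $T$. In the variables $h_x$, $-h_y$ and $g$, these are $|S|+|T|$ bounds on differences. We round the slopes of each $\hat\varphi_z$ down to $\zeta\mathbb Z$, which preserves concavity and loses at most $N\zeta$. By Appendix~\ref{sec-flows}, an optimal $h$ with entries in $\zeta\mathbb Z$ is then found in time $N^{1+\delta+o(1)}$.

\emph{Convergence.} Put $d_z=w^\star_z-\zeta-w_z$ and $\theta=1/(4\Lambda+2)$. We have $|\theta d_z|\leq1/2$ and $d_x+d_y\leq A(x,y)-2\zeta$. Since $A\leq2^{1-j}$ on the rectangles of level $2^{-j}$, the vector $\theta d$ satisfies all the constraints.

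If $|d_z|\geq\zeta$, there is an interpolation node between $\theta d_z$ and $d_z$. Concavity of $\hat\varphi_z$ and of $\varphi_z$ then gives
\[
\hat\varphi_z(\theta d_z)\geq\theta\big(\varphi_z(w_z+d_z)-\varphi_z(w_z)\big).
\]
If $|d_z|<\zeta$, the same holds up to an error $\theta\zeta$. Moreover, $\hat\varphi_z$ never exceeds the true increment. So the gap $\Phi(w^\star)-\Phi(w)$ is multiplied by at most $1-\theta$ in each round, up to an added error $3N\zeta$. It is initially at most $N\Lambda$. After $O(\log^2N)$ rounds it is at most $\Delta:=4N\zeta/\theta$.

\emph{Recovering a plan.} Compute a decomposition at level $\tau=\sqrt\Delta$. Let $s_z^+\leq s_z^-$ be the slopes of the chords of $\varphi_z$ over $[w_z,w_z+\tau/2]$ and $[w_z-\tau/2,w_z]$. If $\|h\|_\infty\leq\tau/2$ and $h_x+h_y\leq0$ on the rectangles, then $w+h$ is feasible. Hence $\sum_z\min\{s_z^+h_z,s_z^-h_z\}\leq\Delta$. By linear programming duality, there is a plan $R$ supported on the rectangles with
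\[
\sum_z\dist\big(R_z,[s_z^+,s_z^-]\big)\leq2\Delta/\tau=2\tau .
\]
Minimizing the left side is a minimum-cost flow problem with one extra vertex per rectangle. We solve it with the slopes rounded to $\zeta\mathbb Z$. We then split the flow through each rectangle $S\times T$ into at most $|S|+|T|$ entries, by the north-west corner rule. After dividing $R$ by $1+O(\tau)$, each $R_z$ lies in $[0,1]$ and within $O(\tau)$ of $[s_z^+,s_z^-]$.

Any $s\in[s_z^+,s_z^-]$ is a supergradient of $\varphi_z$ at a point within $\tau/2$ of $w_z$. Thus $f_z(s)+w_zs-\varphi_z(w_z)\leq\tau/2$. This expression is $O(\Lambda)$-Lipschitz in $s\in[0,1]$, and so
\[
\mathcal J(R)-\Phi(w)=\sum_{x,y}A(x,y)R_{xy}+\sum_z\big(f_z(R_z)+w_zR_z-\varphi_z(w_z)\big)=O(N\Lambda\tau).
\]
This is at most $N^{-a}$ by the choice of $\zeta$.
\end{proof}

\subsection{Distances and Gradient Flows}\label{sec-examples}

\begin{corollary}\label{cor-wf}
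Let $\mu$ and $\nu$ be measures of mass at most $1$, supported on a total of $N$ points of $[-N^a,N^a]^2$. Then $\WF(\mu,\nu)$ can be computed within $N^{-a}$ in time $O(N^{1+\delta})$.
\end{corollary}

\begin{proof}
By~\cite{LMS}, $\WF$ is a distance, and its square is the minimum of $\mathcal J$ for the cost~\eqref{eq-wfcost} and $f_z=\KL(\cdot|p_z)$, where $p_z$ is the mass at $z$. Deleting atoms of total mass $m$ moves a measure by at most $\sqrt m$. So we may assume that $p_z\geq N^{-O(1)}$.

An optimal plan has all its marginals in $[0,1]$. Indeed, if $R_z>1$, some point $z'$ exchanging mass with $z$ has $R_{z'}>p_{z'}$, and decreasing this entry of $R$ lowers $\mathcal J$. Finally, let $\zeta$ be a large negative power of $N$. On $[0,1]$, the function $s\mapsto\KL(s+\zeta|p_z)$ is $O(\log N)$-Lipschitz and is within $O(\zeta\log N)$ of $\KL(s|p_z)$. Theorem~\ref{thm-transport} applies to it.
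\end{proof}

\begin{corollary}
For the costs (i) and (ii) of Definition~\ref{def-cost} and arbitrary probability vectors on $X$ and $Y$, one can compute in time $O(N^{1+\delta})$ a coupling with exactly these marginals whose cost is optimal within $N^{-a}$.
\end{corollary}

\begin{proof}
Take $f_z(s)=\Lambda|s-p_z|$, noting that $\Lambda\geq\max c$. The value of~\eqref{eq-primal} is then at most the optimal transport cost. We round the computed plan as in~\cite{AWR}: scale down the rows that carry too much mass, then the columns. The missing mass is at most $\sum_z|R_z-p_z|$, and we add it by the north-west corner rule. The resulting coupling costs at most $\mathcal J(R)$.
\end{proof}

\begin{example}[Growth under congestion]
Consider one implicit $\WF$ step of the tumor growth model of~\cite{CPSV}, on an arbitrary planar mesh. Let the current masses $p_x$ and the cell volumes $m_y$ be at least $N^{-a}$, each family with sum at most $1$. The step corresponds to $f_x=\KL(\cdot|p_x)$ and
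\[
f_y(s)=\min_{0\leq q\leq m_y}\KL(s|q)-(1-\gamma)q,
\]
where $1-\gamma\in[0,1/2]$ is twice the product of the time step and the growth parameter. One finds $f_y'(s)=\log\max\{\gamma,s/m_y\}$, so $f_y$ is $O(\log N)$-Lipschitz on $[0,1]$. The reduction in Corollary~\ref{cor-wf} applies. The step is thus solved within $N^{-a}$ in objective value in time $O(N^{1+\delta})$, with no entropic smoothing.
\end{example}

\subsection{Stabilized Scaling Iterations}
Once a decomposition is available, kernel sums follow by truncation and polynomial expansion, as in~\cite{GHSXY}.

\begin{proof}[Proof of Theorem~\ref{thm-kernel}]
Put $w_y=v_y$ and start from the feasible choice $w_x=-\max v$. A \emph{pass} at level $\tau$ computes a decomposition and adds $\tau$ to $w_x$ for each $x$ that is in no rectangle. This preserves feasibility. For each $x$, either $\min_yA(x,y)\leq2\tau$ already, or this minimum decreases by $\tau$.

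After $O(\log N)$ passes at level $1$, all the points $x$ in the statement have $\min_yA(x,y)\leq2$. We then halve $\tau$ repeatedly, making two passes at each level, until $\tau\leq\varepsilon$. At this stage $\min_yA(x,y)\leq2\varepsilon$ for these points. The required sum equals $e^{-w_x/\varepsilon}\Sigma_x$, where
\[
\Sigma_x=\sum_ye^{-A(x,y)/\varepsilon}\geq e^{-2}.
\]
It is therefore enough to compute $\Sigma_x$ within $O(N^{-a-1})$.

Take a decomposition at level $(a+2)\varepsilon\log N\leq a+2$. The pairs outside it contribute at most $N^{-a-1}$ to $\Sigma_x$. On each rectangle, $A/\varepsilon$ is $O(\log N)$ and is within $N^{-a-2}$ of a factorized matrix of bounded rank. On this range, a Taylor polynomial of degree $O(\log N)$ approximates the exponential within $N^{-a-2}$. Applying it entrywise gives a factorized matrix of rank $\log^{O(1)}N$. Its row sums take time $(|S|+|T|)\log^{O(1)}N$. Since the rectangles are disjoint, these contributions add up to $\Sigma_x$ with the required error.
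\end{proof}

The scaling algorithm of~\cite{CPSV} alternates such kernel products with pointwise operations, one coupling at a time. Theorem~\ref{thm-kernel} therefore also applies to its iterations for barycenters and for flows with several species.

\appendix
\section{Appendix}

\subsection{Reminders on Minimum-cost Flows}\label{sec-flows}

\begin{theorem}[{\cite[Theorem 1.1]{BCK}}]
Consider a directed graph with $m$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value. An exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log C$.
\end{theorem}

In Section~\ref{sec-applications} we use the dual problem. It consists in maximizing a sum of concave piecewise linear functions of differences $\pi_i-\pi_j$, subject to upper bounds on such differences. A single variable is a difference with a reference variable fixed to $0$. In the associated flow problem~\cite{AMO}, each bound is an uncapacitated arc. Each breakpoint is an arc whose cost is its position and whose capacity is the drop in slope. The linear terms give the demands. When the bounds are consistent, the uncapacitated arcs form no negative cycle, so they may be given large, polynomially bounded capacities.

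Optimal integer potentials are given by shortest-path distances in the residual graph of an optimal flow, measured from an added source joined to every vertex. These distances are obtained by a second minimum-cost flow, which sends one unit from the source to each vertex. That flow reaches every vertex and uses only arcs of shortest paths, so one traversal of its support yields the distances. For polynomially bounded integer data, the total time is $m^{1+o(1)}$.

\end{document}
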